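# Tight Guarantees for Min-max Regret Scheduling on Unrelated Parallel Machines with a Deterministic Solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for min-max regret makespan scheduling on unrelated machines with sequence-dependent setup times and interval data repeatedly call a solver for the deterministic problem. We determine what such calls can guarantee with $n$ jobs and $m$ machines. The best schedule that is optimal in some scenario has worst-case regret ratio exactly $n-1$. If each call may also give the machines ready times and speeds, then $3m+O(\log m)$ calls achieve ratio 3. This constant is optimal: a smaller one is NP-hard even on instances where every call can be answered in polynomial time, and it needs $\Omega(2^m)$ calls to a black-box solver. Conversely, $O(2^m/\varepsilon)$ calls plus polynomially many achieve ratio $2+\varepsilon$, and an unrestricted NP oracle achieves ratio 2 in polynomial time.

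## 1 INTRODUCTION

A factory that faces uncertain processing times often already has software that schedules well when the times are known. The usual way to obtain a robust schedule is to run that software on several versions of the data.

Gao, Wang and Shi [1] take this route for unrelated parallel machine scheduling with sequence-dependent setup times (UPMSS). In their robust version (RUPMSS), processing times lie in intervals and the maximum regret of the makespan is minimized. Their heuristic starts from optimal schedules of the middle, lowest, highest and some random scenarios, and it evaluates a candidate with up to $m$ deterministic problems. Their guarantee is a multiple of the mid-scenario makespan and does not refer to the optimal regret $R^*$.

We ask how close to $R^*$ a deterministic solver can bring us, and with how many calls. The main contributions are the following.

1. **Scenarios alone give ratio $n-1$.** Some scenario always has optimal schedules of regret at most $(n-1)R^*$. This is tight already for two machines without setups.
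2. **Linearly many calls give ratio 3.** The Reference Schedule method (RS) solves $3m+\lceil\log_2(m+1)\rceil+2$ deterministic problems, about as many as three regret evaluations. It also certifies its guarantee with a lower bound on $R^*$.
3. **Three is the exact threshold.** With a black-box solver, $\Theta(m)$ calls are necessary and sufficient for each fixed ratio $\rho\ge3$. For each fixed $2<\rho<3$ the number is $\Theta(2^m)$, up to an additive polynomial in the input size. Even with full knowledge of the instance, no polynomial-time algorithm using such calls has a constant ratio below 3 unless P = NP.

The algorithms also allow interval setup times, an extension proposed in [1]. The lower bounds in item 3 use forbidden changeovers, that is, infinite setup times.

Section 2 reviews related work, and Section 3 defines the model. Section 4 studies scenario-optimal schedules. Sections 5 and 6 give the algorithms, Section 7 proves the lower bounds, and Section 8 concludes.

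## 2 Literature Review

For linear objectives with interval costs, Kasperski and Zieliński [2] prove that the mid-scenario optimum is a 2-approximation, and Conde [3] extends this result. Their symmetry argument is used in Theorem 1(c). Kasperski and Zieliński [4] give recent lower bounds, including $4/3$ for assignment under the Unique Games Conjecture. In the linear setting, some min-max regret solution is itself optimal in a scenario; see Yaman et al. [5] for spanning trees.

Mastin et al. [6] compute fractional min-max regret solutions with a deterministic solver. Ganesh et al. [7] round a fractional solution by minimizing regret against it, and Klasing et al. [8] develop that framework further. Section 6 adapts this rounding idea to the makespan, which is not linear.

For bottleneck objectives, Averbakh [9] reduces min-max regret exactly to deterministic problems by shifting each cost by the value of an auxiliary problem. Our machine offsets follow that idea. The makespan is a maximum of sums, and neither his reduction nor the midpoint theorem covers it.

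For makespan regret, Xu et al. [10] and Józefczyk and Siepak [11] give exact or heuristic methods for identical machines, and Gao et al. [1] treat RUPMSS. Bougeret et al. [12] obtain constant ratios on unrelated machines for a different criterion, the worst-case makespan under budgeted uncertainty. We know of no earlier constant ratio for makespan regret on unrelated machines, even with an exact solver and no setups.

## 3 Problem Formulation

A schedule assigns $n\ge2$ jobs to $m\ge2$ machines and orders the jobs on each machine. Some changeovers, including initial ones, may be forbidden; in [1] none are. We call processing times and setup times *durations*. Each duration $e$ ranges independently over an interval with nonnegative integer endpoints and width $d_e$. Fixed setup times have width zero.

**Notations**

- $\Phi$, $S$: the nonempty set of feasible schedules and the set of scenarios.
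- $F_i(\pi,s)$: the completion time, or load, of machine $i$. Its extreme values are $\underline F_i(\pi)$ and $\overline F_i(\pi)$.
- $F(\pi,s)$, $F_*^s$: the makespan of $\pi$ and the optimal makespan under $s$.
- $R_{\max}(\pi)=\max_s\,(F(\pi,s)-F_*^s)$. Its minimum is $R^*$, attained by $\pi^*$.
- $L$: the optimal makespan when all durations are at their lower bounds.
- $O_i(\pi)=\max_{i'\ne i}\underline F_{i'}(\pi)$.
- $E_i$: the durations of machine $i$. The vector $\chi_i(\pi)\in\{0,1\}^{E_i}$ marks those used by $\pi$.
- $s_i(q)$, for $q\in[0,1]^{E_i}$: the scenario in which each $e\in E_i$ exceeds its lower bound by $q_ed_e$ and all other durations are at their lower bounds.

We write $F_i(\pi,q)$ for $F_i(\pi,s_i(q))$. The optimal makespan under $s_i(q)$ is
$$f_i(q)=\min_{\sigma\in\Phi}\max\{O_i(\sigma),F_i(\sigma,q)\}.\tag{1}$$

**Definition 1.** A *call* specifies a rational scenario $s\in S$, rational offsets $a_i$ and rational scales $b_i>0$. The solver returns an arbitrary minimizer over $\Phi$ of
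$$\max_i\,\bigl(a_i+b_iF_i(\pi,s)\bigr).\tag{2}$$

A call is an ordinary UPMSS instance on the same jobs and machines. To see this, add a common constant so that all $a_i\ge0$. Multiply the durations of machine $i$ by $b_i$, and add $a_i$ to its initial setup times. Then (2) is the larger of the new makespan and the constant $\max_i a_i$.

## 4 Theoretical Analysis on Scenario-optimal Schedules

We first split the regret by machine.

**Definition 2.** Let
$$R_i(\pi)=\max_{s}\,\bigl(F_i(\pi,s)-F_*^s\bigr),\qquad D_i(\pi,\sigma)=\max_{s}\,\bigl(F_i(\pi,s)-F_i(\sigma,s)\bigr).$$

Clearly $R_{\max}=\max_iR_i$. The first equality in (b) below is a machine-wise form of the extreme-scenario theorem of [1].

**Theorem 1.** For all schedules $\pi,\sigma$ and every machine $i$:

(a) $D_i(\pi,\sigma)=\overline F_i(\pi)-F_i(\sigma,\chi_i(\pi))=F_i(\pi,\mathbf 1-\chi_i(\sigma))-\underline F_i(\sigma)$.

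(b) $R_i(\pi)=\overline F_i(\pi)-f_i(\chi_i(\pi))=\max_{\sigma'}\min\{\overline F_i(\pi)-O_i(\sigma'),\,D_i(\pi,\sigma')\}\le\overline F_i(\pi)-L$.

(c) If $F_i(\sigma,\tfrac12\mathbf 1)\le F_i(\pi,\tfrac12\mathbf 1)$, then $D_i(\sigma,\pi)\le D_i(\pi,\sigma)$.

(d) $R_i(\pi)\le D_i(\pi,\sigma)+R_i(\sigma)$.

*Proof.* The maximum defining $D_i(\pi,\sigma)$ is attained whenever durations used only by $\pi$ are at their upper bounds and those used only by $\sigma$ are at their lower bounds. This gives (a). It also gives
$$D_i(\pi,\sigma)-D_i(\sigma,\pi)=2\bigl(F_i(\pi,\tfrac12\mathbf 1)-F_i(\sigma,\tfrac12\mathbf 1)\bigr),$$
and hence (c).

Raising a duration that $\pi$ uses on machine $i$ increases $F_i(\pi,s)$ at least as much as $F_*^s$. Lowering any other duration preserves $F_i(\pi,s)$ and cannot increase $F_*^s$. Thus $s_i(\chi_i(\pi))$ attains $R_i(\pi)$, and (b) follows from (1) and (a). Part (d) is subadditivity of the maximum. ∎

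Two consequences will be used repeatedly. The first comes from the lowest scenario and the second from (b):
$$\underline F_i(\pi^*)\le L+R^*\quad\text{for all }i,\tag{3}$$
$$\overline F_i(\pi^*)-O_i(\sigma)>R^*\ \Longrightarrow\ D_i(\pi^*,\sigma)\le R^*.\tag{4}$$

The mid-scenario has no finite ratio. Write $p_{ij}$ for the time of job $j$ on machine $i$. Take two jobs and two machines without setups, with $p_{11}=p_{22}=H+1$, $p_{21}=H$ and $p_{12}\in[0,2H]$, where $H\ge2$. The unique mid-scenario optimum has regret $H-1$, whereas $R^*=1$. The next theorem describes the best possible choice of scenario.

**Theorem 2.** Let the setup times be fixed.

(a) There is a scenario in which every optimal schedule has regret at most $(n-1)R^*$.

(b) For all $n\ge3$ and $K\ge1$, there is a two-machine instance without setups in which $R^*\le K$ and every schedule that is optimal in some scenario has regret at least $(n-1)K-1$.

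*Proof.* (a) Let $T=\max_i\underline F_i(\pi^*)\le L+R^*$, and let $J_i$ be the set of jobs that $\pi^*$ puts on machine $i$. Start from the highest scenario. On each machine with $\overline F_i(\pi^*)>T$, lower each $p_{ij}$ with $j\in J_i$ by $\min\{d_{ij},\tau_i\}$, choosing $\tau_i$ so that the load of $\pi^*$ becomes $T$. Call the result $s$, and let $\sigma$ be optimal under $s$. All its loads under $s$ are at most $T$.

If machine $i$ was not modified, then $\overline F_i(\sigma)\le T$, so $R_i(\sigma)\le R^*$. Otherwise $F_i(\sigma,s)\le F_i(\pi^*,s)$, and there are two cases.

Suppose that every job of $J_i$ that $\sigma$ puts elsewhere has $p_{ij}$ at its lower bound. Then $s$ attains $D_i(\sigma,\pi^*)$, which is therefore at most 0. Theorem 1(d) gives $R_i(\sigma)\le R^*$.

Suppose instead that some such job $j$ was lowered by $\tau_i<d_{ij}$. Restoring $p_{ij}$ shows that $D_i(\pi^*,\sigma)\ge\tau_i$. Also $\overline F_i(\pi^*)-O_i(\sigma)\ge\overline F_i(\pi^*)-T\ge\tau_i$. Theorem 1(b) now gives $\tau_i\le R^*$. Since $\underline F_i(\pi^*)<T$, another nonempty machine attains $T$, so $|J_i|\le n-1$. Therefore
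$$R_i(\sigma)\le\overline F_i(\sigma)-L\le T+(n-2)\tau_i-L\le(n-1)R^*.$$

(b) Put $k=n-1$, $H=2k^2K$ and $L=kH-(k+1)K+1$. Jobs $1,\dots,k$ take $[H-kK,H]$ on machine 1 and $L$ on machine 2. Job $n$ takes $H-K$ on machine 1 and $L+K$ on machine 2.

Let $\pi_j$ put only job $j$ on machine 2. The makespan of $\pi_n$ never exceeds $kH$. A schedule with no job, or at least two jobs, on machine 2 always has makespan above $kH$. So only $\pi_1,\dots,\pi_n$ can be optimal. With $\delta_j=H-p_{1j}$ for $j\le k$ and $\Delta=\sum_j\delta_j$,
$$F(\pi_n,s)=L+K+\max\{0,kK-1-\Delta\},$$
$$F(\pi_j,s)=L+\max\{0,kK-1-\Delta+\delta_j\}\qquad(j\le k).$$
Hence $R_{\max}(\pi_n)\le K$.

However, $\pi_n$ is never optimal. If some $\delta_j<K$, then $\pi_j$ is strictly better. Otherwise $\Delta-\delta_1\ge(k-1)K$, and $F(\pi_1,s)\le L+K-1$.

Finally, for $j\le k$ take $\delta_j=kK$ and all other $\delta_{j'}=0$. Then $\pi_j$ has makespan $L+kK-1$, while every other $\pi_{j'}$ with $j'\le k$ has makespan $L$. ∎

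No number of scenario-optimal starting points therefore guarantees a good initial solution. We next show that offsets and scales remove the dependence on $n$.

## 5 Reference Schedule Method

Put $U_i=f_i(\mathbf 1)$ and $w_i=U_i-L$. The number $w_i$ measures how much machine $i$ alone can raise the optimal makespan. If it is small, we control that machine by its highest load. If it is large, we compare the machine with one reference schedule.

### 5.1 Construct a reference schedule for each machine

For $t\ge L$, define
$$\varphi_{i,t}(q)=\min\{F_i(\sigma,q):\sigma\in\Phi,\ O_i(\sigma)\le t\}.\tag{5}$$

One call finds a minimizer. Let $\sigma^0$ be optimal in the lowest scenario. Use scenario $s_i(q)$ with $a_i=\lfloor t\rfloor$ and $b_i=1/(1+\overline F_i(\sigma^0))$, and use offset 0 and scale 1 elsewhere. The value of $\sigma^0$ is below $\lfloor t\rfloor+1$, so by integrality the returned schedule has $O_i\le t$. On all such schedules the objective is $\lfloor t\rfloor+b_iF_i(\sigma,q)$.

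**Definition 3.** The *reference schedule* $\sigma^i$ is a minimizer of (5) for $q=\tfrac12\mathbf 1$ and $t=L+w_i/2$. Put $g_i=R_i(\sigma^i)$.

**Theorem 3.** Every machine satisfies $\overline F_i(\pi^*)-U_i\le R^*$. If $w_i>2R^*$, then also $D_i(\pi^*,\sigma^i)\le R^*$ and $g_i\le2R^*$.

*Proof.* The first claim is the regret bound under $s_i(\mathbf 1)$.

Let $w_i>2R^*$. By (3), $O_i(\pi^*)<L+w_i/2<U_i$. The makespan of $\pi^*$ under $s_i(\mathbf 1)$ is at least $U_i$, so $\overline F_i(\pi^*)\ge U_i$. Hence
$$\overline F_i(\pi^*)-O_i(\sigma^i)\ge w_i/2>R^*,$$
and (4) gives $D_i(\pi^*,\sigma^i)\le R^*$.

The schedule $\pi^*$ is feasible in the problem defining $\sigma^i$. So Theorem 1(c) gives $D_i(\sigma^i,\pi^*)\le R^*$, and Theorem 1(d) gives $g_i\le2R^*$. ∎

### 5.2 Combine the references in one deterministic problem

Renumber the machines so that $w_1\le\dots\le w_m$, and set $w_0=0$ and $w_{m+1}=\infty$. For $0\le h\le m$, let
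$$v_h=\min_{\pi\in\Phi}\ \max\Bigl\{\max_{i\le h}\bigl(\overline F_i(\pi)-U_i\bigr),\ \max_{i>h}D_i(\pi,\sigma^i)\Bigr\},\tag{6}$$
where empty maxima are omitted. By Theorem 1(a), each term is a load of machine $i$ plus a constant. Different machines have different durations, so (6) is a single call. Since $R^*$ is unknown, we find a suitable $h$ by bisection.

---
*Reference Schedule Method (RS)*

*Step 1.* Compute $L$ and $\sigma^0$.

*Step 2.* For each machine compute $U_i$, $\sigma^i$ and $g_i$, using Theorem 1(b) for $g_i$. Sort the machines by $w_i$.

*Step 3.* Let $h_0$ be the largest $i$ with $g_i\ge w_i$, or 0 if there is none. Set $lo\leftarrow h_0-1$ and $hi\leftarrow m$.

*Step 4.* While $hi-lo>1$, solve (6) for $h=\lfloor(lo+hi)/2\rfloor$. Set $hi\leftarrow h$ if $2v_h\le w_{h+1}$, and $lo\leftarrow h$ otherwise.

*Step 5.* For $h=hi$, output a minimizer $\pi$ of (6) and $LB=\max\{v_h,\ w_h/2,\ \max_{i>h}g_i/2\}$.

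---

**Theorem 4.** RS makes at most $3m+\lceil\log_2(m+1)\rceil+2$ calls, and
$$LB\le R^*\le R_{\max}(\pi)\le3\,LB.$$

*Proof.* Steps 1 and 5 make one call each, Step 2 makes $3m$, and Step 4 makes at most $\lceil\log_2(m+1)\rceil$.

By Theorem 3, $w_{h+1}>2R^*$ implies $v_h\le R^*$. So for every $h$,
$$\min\{v_h,\,w_{h+1}/2\}\le R^*.\tag{7}$$
The same theorem gives $\min\{w_i,g_i\}\le2R^*$ for every $i$. Thus $w_{h_0}\le2R^*$, and $g_i\le2R^*$ for all $i>h_0$.

The inequalities $v_{hi}\le R^*$ and $w_{lo+1}\le2R^*$ therefore hold after Step 3. By (7), Step 4 preserves them. At the end $h=hi=lo+1$, so $LB\le R^*$.

For $i\le h$, Theorem 1(b) gives $R_i(\pi)\le\overline F_i(\pi)-L\le v_h+w_i\le3\,LB$. For $i>h$, Theorem 1(d) gives $R_i(\pi)\le v_h+g_i\le3\,LB$. ∎

In particular, RS finds a schedule that is optimal in every scenario whenever one exists.

## 6 Improving the Ratio by Enumeration

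RS commits to one kind of bound for each machine. Keeping two alternatives open on every machine gives a better ratio.

**Theorem 5.**

(a) For rational $0<\varepsilon\le1$, ratio $2+\varepsilon$ is achievable with $O(2^m/\varepsilon)$ calls plus a number polynomial in the input size and $1/\varepsilon$.

(b) Ratio 2 is achievable in polynomial time with an NP oracle.

*Proof.* Fix a guess $r\ge0$. For machine $i$ we will seek an affine function
$$\lambda(q)=c+\sum_{e\in E_i}d_ex_eq_e,\qquad x\in[0,1]^{E_i}.$$
A schedule must pass one of two tests on that machine:
$$\text{Test 1: }\ \overline F_i(\pi)\le L+2r,\qquad\text{Test 2: }\ \overline F_i(\pi)-\lambda(\chi_i(\pi))\le r.$$
If no $\lambda$ is found, only Test 1 is offered. Test 2 reads $F_i(\pi,\mathbf 1-x)\le c+r$. Once one test is chosen for each machine, a single call therefore decides whether some schedule passes them all.

By Theorem 1(b), either test implies $R_i(\pi)\le2r+\delta$, provided that $\delta\ge0$ and
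$$\lambda(q)\le f_i(q)+r+\delta\quad\text{for all }q\in\{0,1\}^{E_i}.\tag{8}$$

Suppose that $r\ge R^*$ and that $\pi^*$ fails Test 1 on machine $i$. Consider any $t$ with
$$L+r\le t<\overline F_i(\pi^*)-r.\tag{9}$$
By (4) and Theorem 1(a),
$$\varphi_{i,t}(\chi_i(\pi^*))\ge\overline F_i(\pi^*)-r.\tag{10}$$
So $\pi^*$ passes Test 2 for every $\lambda$ satisfying
$$\lambda(q)\ge\varphi_{i,t}(q)\quad\text{for all }q\in[0,1]^{E_i}.\tag{11}$$
The function $\lambda^*=F_i(\pi^*,\cdot)$, whose vector $x$ is $\chi_i(\pi^*)$, satisfies (11) because $O_i(\pi^*)\le t$.

(a) Run RS, and stop if $LB=0$. Put $\delta=\varepsilon LB/3$ and try $r=LB,\,LB+\delta,\dots$ in turn. For each machine, consider the $O(1/\varepsilon)$ levels
$$t\in\{L+r,\ L+r+\delta,\ \dots\}\cap[U_i-r-\delta,\ U_i].$$
Take the smallest level at which some $\lambda$ satisfies (11) and
$$\lambda(\mathbf 1)\le r+\min\{\varphi_{i,t}(x),\ t+\delta\},\tag{12}$$
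and use that $\lambda$. Try all choices of tests, at most $2^m$, and stop when a schedule passes.

Condition (12) implies (8). Indeed, (1) gives $f_i(x)\ge\min\{t,\varphi_{i,t}(x)\}\ge\lambda(\mathbf 1)-r-\delta$. Moving from $s_i(x)$ to $s_i(q)$, for binary $q$, lowers durations by a total of $\lambda(\mathbf 1)-\lambda(q)$ and otherwise only raises them. Thus $f_i(q)\ge f_i(x)-\lambda(\mathbf 1)+\lambda(q)$, as required.

Now let $r\ge R^*$, and let $\pi^*$ fail Test 1 on machine $i$. By (3), machine $i$ determines its makespan under $s_i(\mathbf 1)$, so $U_i\le\overline F_i(\pi^*)\le U_i+r$. Hence the largest $t^*\in\{L+r,L+r+\delta,\dots\}$ strictly below $\overline F_i(\pi^*)-r$ is among the levels considered. At $t^*$, the function $\lambda^*$ satisfies (11), and it satisfies (12) by (10) and the maximality of $t^*$. The selected level is thus at most $t^*$ and satisfies (9), so $\pi^*$ passes Test 2.

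The search therefore stops after $O(1/\varepsilon)$ guesses, with $r<R^*+\delta$. The regret is at most $2R^*+3\delta\le(2+\varepsilon)R^*$.

It remains to find $\lambda$. We use the following result [13, Chapter 6]. Given a separation oracle for a rational polytope and a bound on the encoding length of each defining inequality, one can decide emptiness and find an optimal vertex for a linear objective in oracle-polynomial time.

Condition (12) is a family of linear inequalities in $(c,x)$, separated by one evaluation of (5). Condition (11) says that $z\le\lambda(q)$ at every vertex of
$$\{(q,z):q\in[0,1]^{E_i},\ 0\le z\le\varphi_{i,t}(q)\}.$$
This polytope is also separated by (5), and its vertices have polynomial encoding length. Maximizing $z-\lambda(q)$ over it separates (11). A second application of the cited result finds $\lambda$ or shows that none exists.

(b) Use $t=L+r$ and $\delta=0$, and impose (8) and (11) directly. An NP oracle can answer calls. It can also separate (8), since a violation is witnessed by a binary vector and a schedule.

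For $r\ge R^*$, the function $\lambda^*$ satisfies both conditions. If $\pi^*$ fails Test 1, then (9) holds and it passes Test 2. Finding a schedule that passes at least one test on each machine is an NP search problem. Thus every $r\ge R^*$ succeeds, and every success gives regret at most $2r$.

By Theorem 1(b), $R^*$ is an integer. Integer bisection finds a successful $r$ such that $r=0$ or $r-1$ fails, and then $r\le R^*$. ∎

## 7 Lower Bounds for Solver-based Algorithms

We now show that the enumeration in Theorem 5(a) cannot be avoided. In the instances below, a call that leaves too many good choices open on a machine also admits a bad one.

### 7.1 A family of hard instances

Fix integers $k,\ell,K\ge2$ and put $L=3\ell K^2$. Each machine $i=1,\dots,k$ has its own $\ell\times K$ array of jobs with processing interval $[0,3K]$. It runs one *option*, consisting of a selector job of fixed length and a subset of its array. In the table, $\mu$ and $\nu$ are distinct rows and $\kappa$ is a column.

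| Option | Array jobs | Selector length | Highest load |
|---|---|---|---|
| $A$ | all | $3K$ | $L+3K$ |
| $A_\mu$ | all except row $\mu$ | $3K^2+2K$ | $L+2K$ |
| $B_{\mu\nu\kappa}$ | all except $(\mu,\kappa),(\nu,\kappa)$ | $9K-2$ | $L+3K-2$ |
| $W_{\mu\nu\kappa}$ | only $(\mu,\kappa),(\nu,\kappa)$ | $L$ | $L+6K$ |

All selector lengths are at most $L$. Call $A$ and the $A_\mu$ *good* options, and let $\mathcal P$ be a set of $k$-tuples of good options. The feasible patterns of options are:

- Type I: the patterns in $\mathcal P$.
- Type II: all patterns with at least one $B$ and no $W$.
- Type III: all patterns consisting only of $W$ options.

An additional machine 0 has fixed load $L+K$ in types I and II, and $L$ in type III. Thus $L$ is the optimal makespan of the lowest scenario. Appendix A enforces these patterns with control machines of load zero, which receive all unused jobs.

**Theorem 6.**

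(a) Type I schedules have regret at most $K$. All other schedules have regret at least $3K-2$.

(b) In every scenario, on every machine $i\ge1$ and for all $\mu\ne\nu$, some $B_{\mu\nu\kappa}$ has load at most the largest load of $A$, $A_\mu$ and $A_\nu$.

*Proof.* (a) Apply Theorem 1(b), first to a type I schedule. Machine 0 has $R_0=K$, and the control machines have $R_i\le0$.

If machine $i$ runs $A$, then in its extreme scenario every option has load at least $L+2K$. So $R_i\le K$.

If it runs $A_\mu$, every $W$ option contains an array job outside row $\mu$, and so has load at least $L+3K$ in the extreme scenario. Types I and II have makespan at least $L+K$ because of machine 0. Again $R_i\le K$.

If machine $i$ runs $B_{\mu\nu\kappa}$, a type III schedule using $W_{\mu\nu\kappa}$ there has makespan $L$ in the extreme scenario. So $R_i\ge3K-2$. Finally, in the highest scenario type III has makespan $L+6K$, while type II has makespan at most $L+3K$.

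(b) Compare the $K$ options $B_{\mu\nu1},\dots,B_{\mu\nu K}$ with the collection consisting of $A_\mu$, $A_\nu$ and $K-2$ copies of $A$. Each array job occurs equally often in the two collections. The selector lengths sum to $9K^2-2K$ in both. So the average loads agree in every scenario. ∎

### 7.2 Hardness when every call is easy

**Theorem 7.** For every constant $\rho<3$, there is a class of RUPMSS instances with forbidden changeovers on which every call can be answered in polynomial time, but finding a schedule of regret at most $\rho R^*$ is NP-hard.

*Proof.* Choose $K$ with $\rho K<3K-2$, and take $\ell=2$. Given a graph on $k$ vertices, regard $A,A_1,A_2$ as colors and let $\mathcal P$ be its set of proper 3-colorings. Appendix A builds the instance in polynomial time. By Theorem 6(a), a $\rho$-approximate schedule gives a proper coloring whenever one exists.

To answer a call, it suffices to minimize (2) over machines $0,\dots,k$, since the other terms are constant. This objective has polynomially many possible values. For each such value $\theta$, list on every machine the options whose term is at most $\theta$.

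Type III is available exactly when machine 0 admits load $L$ and every other list contains a $W$. Types I and II require that machine 0 admit load $L+K$ and that every other list contain a non-$W$ option. Suppose that this holds. If some list contains a $B$, type II is available. Otherwise Theorem 6(b) leaves at most two colors in each list. Finding a proper coloring from such lists is an instance of 2-SAT. ∎

Unless P = NP, therefore, no polynomial-time algorithm using the calls of Definition 1 improves on the constant of Theorem 4.

### 7.3 The number of calls

A *black-box algorithm* knows all intervals but learns about forbidden changeovers only through calls. Its other computation is unrestricted. RS and the algorithm of Theorem 5(a) are of this kind.

**Theorem 8.** Let $m\ge6$. Suppose that a randomized black-box algorithm makes at most $Q$ calls and achieves ratio $\rho$ with probability at least $1/2$ on every $m$-machine instance.

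(a) If $\rho<3$, then $Q\ge2^{m-6}-1$.

(b) For every finite $\rho$, $Q\ge(m-5)/2$.

*Proof.* (a) Take $k=\ell=m-4$, choose $K$ as in Theorem 7, and let $\mathcal P=\{z\}$. Draw the entries of $z$ independently, giving $A$ probability $(\ell-1)/(2\ell-1)$ and each $A_\mu$ probability $1/(2\ell-1)$.

In Appendix A, the intervals and the schedules of types II and III do not depend on $z$. Call these schedules *public*. The solver returns a fixed best public schedule unless the schedule of $z$ is strictly better.

Fix a call with best public value $\theta$, and list the options whose term in (2) is below $\theta$. If some value of $z$ is strictly better, no list contains a $B$. Otherwise, substituting that $B$ into $z$ would give a public schedule of value below $\theta$.

By Theorem 6(b), each list then omits $A$ or contains at most one $A_\mu$. In either case it contains $z_i$ with probability at most $\ell/(2\ell-1)$. So $z$ is strictly better with probability at most
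$$\Bigl(\frac{k}{2k-1}\Bigr)^k=2^{-k}\Bigl(1-\frac1{2k}\Bigr)^{-k}\le2^{1-k}.$$
The same bound holds for the probability that $z$ equals a fixed pattern.

Fix the random bits of the algorithm and run it with public answers only. Its calls and output are independent of $z$, and the real run agrees with this run until $z$ is strictly better in a call. By Theorem 6(a), success requires outputting $z$. Thus $1/2\le(Q+1)2^{1-k}$.

(b) Give each of $k=m-3$ machines one job with interval $[0,1]$ and a selector of length 0 or 1. The only public pattern uses length 1 everywhere. The hidden pattern differs by using length 0 on one uniformly random machine. It has regret 0, while the public pattern has regret 1.

The hidden pattern is strictly better in a call only if its special machine is the unique maximizer of (2) for the public pattern. This has probability at most $1/k$. The argument of (a) gives $1/2\le(Q+1)/k$. ∎

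## 8 Conclusion

For min-max regret makespan scheduling, the best scenario-optimal schedule has worst-case ratio $n-1$. Machine offsets and scales reduce the ratio to 3 with linearly many deterministic problems. Every fixed ratio strictly between 2 and 3 takes on the order of $2^m$ calls, up to an additive polynomial. An unrestricted NP oracle attains ratio 2, so the barrier at 3 comes from the form of the calls.

Several questions remain. We have not determined the number of calls needed for ratio exactly 2. Theorems 7 and 8 use forbidden changeovers and restrict calls to scenarios of the instance, so they do not cover instances without setups or calls with arbitrary processing times. Our guarantees assume an exact solver, and RS has not been tested numerically.

## Appendix A Enforcing Patterns with Setup Times

Call the machines that run options *working machines*, and call their selectors and array jobs *private jobs*. Machine 0 has two selectors, of lengths $L$ and $L+K$. A working machine may run only its own private jobs, in any order. A job is barred from a machine by forbidding all changeovers into it. All permitted setups, and all processing times on control machines, are zero.

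**Enforcing a formula.** Let $y_1,\dots,y_u$ be Boolean variables, one for each private job, meaning that the job runs on its own machine. Let $\psi$ be a CNF formula in these variables with clauses $1,\dots,u'$. Add two control machines $X$ and $Y$, and the following jobs:

- markers $\xi_0,\dots,\xi_u$, allowed only on $X$;
- markers $\eta_0,\dots,\eta_{u'}$, allowed only on $Y$;
- one job for each literal occurrence, allowed on both.

Machine $X$ must start with $\xi_0$. Its permitted changeovers form two paths from $\xi_{j-1}$ to $\xi_j$. The *true* path visits all occurrences of $\neg y_j$. The *false* path visits all occurrences of the literal $y_j$, and private job $j$.

Machine $Y$ must start with $\eta_0$. It may move from $\eta_{h-1}$ to any occurrence in clause $h$, between occurrences of that clause, and from any of them to $\eta_h$.

All markers must be processed. So $X$ selects a truth assignment, and takes exactly the false occurrences and the private jobs whose variables are false. Machine $Y$ must take all true occurrences, and can do so exactly when each clause has one. The feasible patterns are therefore precisely the satisfying assignments of $\psi$. A schedule for a given pattern can be written down in polynomial time.

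For Theorem 7, the clauses state that:

1. each working machine has exactly one selector;
2. a selector forces the presence or absence of each job of its array;
3. the selector of length $L$ on machine 0 excludes non-$W$ options, and the other selector excludes $W$ options;
4. for each edge and color, one endpoint does not have that color or some $B$ selector is used.

This formula has polynomial size and describes types I–III.

**Hiding one pattern.** For Theorem 8(a), replace item 4 by the clause that machine 0 has load $L$ or some $B$ selector is used. This leaves types II and III. For Theorem 8(b), use unit clauses describing the public pattern.

In both cases, add a third control machine $Z$, on which the preceding restrictions on jobs do not apply. It must start with $\xi_0$. Its permitted changeovers form one path, which ends with $\xi_u$ and visits every job except the private jobs used by the hidden pattern.

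If $Z$ is empty, we obtain exactly the public schedules. Otherwise $Z$ holds $\xi_0$, so $X$ is empty. Then $Z$ must also hold $\xi_u$, and hence its whole path. The remaining private jobs can run only on their own machines, which gives the hidden pattern. Only the forbidden changeovers of $Z$ depend on that pattern. There are $k+4$ machines in Theorem 8(a), and $k+3$ in Theorem 8(b), which has no machine 0.
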